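\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\cube}{\{\pm1\}^n}
\newcommand{\one}{\mathbf 1}
\newcommand{\cut}{\mathsf{cut}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\Pad}{\mathsf{Pad}}
\newcommand{\Unsat}{\mathsf{Unsat}}

\title{Separating Perfect from Approximate Sampling\\ for Random $k$-SAT under Feige's Hypothesis}
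\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A perfect sampler outputs an exactly uniform solution of \emph{every} satisfiable formula; only its running time may depend on the formula being well behaved. In the worst case, perfect and approximate sampling are now known to be tractable under the same Lov\'asz local lemma condition, up to a constant factor. We show that they separate on random formulas, assuming Feige's hypothesis that randomized polynomial-time algorithms cannot refute random $3$-SAT at any constant density.
\begin{itemize}
\item For random $k$-SAT with $k$ large, no perfect sampler finishes in polynomial time with constant probability at any density $\alpha\ge7\cdot2^k/k$. A recent preprint of Galanis, \v{S}tefankovi\v{c}, and Zhang gives an approximate sampler up to density $2^k\ln(k)/k$.
\item For bounded-degree random $3$-CNF formulas padded to width $k$ with fresh variables, we find the threshold for perfect sampling. It is $\alpha=(b^*\pm o_k(1))2^k$, where $b^*\approx0.672$ is the critical point of the $3$-spin Curie--Weiss ferromagnet. Approximate sampling stays easy up to density $4^k/k^5$. The two algorithms here are unconditional.
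\end{itemize}
The lower bounds turn a perfect sampler into a refutation algorithm. They need correctness on all inputs, and do not apply to samplers that are exact only on most formulas.
\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose we are given a random CNF formula and want one of its solutions, chosen uniformly. Three questions will be relevant.
\begin{itemize}
\item \textsc{Approximate Sampling.} Can we quickly produce a solution whose distribution is close to uniform, for most formulas?
\item \textsc{Perfect Sampling.} Can we produce an exactly uniform solution for all formulas, and do so quickly for most?
\item \textsc{Refutation.} When the formula has too many clauses to be satisfiable, can we quickly certify this?
\end{itemize}
The third question concerns a different range of densities and looks unrelated. We show that it is what distinguishes the first two.

\paragraph*{The Approximate Sampling Problem.}
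Approximate sampling from random $k$-SAT has advanced quickly since the counting algorithm of \cite{GGGY21}. It has now reached the density $2^k\ln(k)/k$, which to leading order is also the limit of known search algorithms \cite{GSZ26}. Guarantees of this kind hold with high probability over the formula. On an atypical formula the output may be far from uniform, with no warning.

\paragraph*{The Perfect Sampling Problem.}
Coupling from the past \cite{PW96}, bounding chains \cite{Hub98}, Fill's algorithm \cite{Fil98}, and partial rejection sampling \cite{GJL19} behave differently. Their correctness does not depend on a mixing time bound. An atypical input can make them slow, but cannot make them wrong.

\paragraph*{The Refutation Problem.}
A random $3$-CNF formula of large constant density is unsatisfiable with high probability, yet no efficient algorithm is known to certify it. Feige's hypothesis \cite{Fei02} says that none exists. It is a standard assumption in average-case complexity.

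\subsection{The Price of Perfect Sampling}\label{sec:history}

He, Sun, and Wu \cite{HSW21} gave a perfect sampler for atomic constraint satisfaction problems in the local lemma regime, whose study began with \cite{Moi19,GJL19}. It matched or exceeded all approximate samplers of its time. Part of their motivation was that a perfect sampler can be trusted even when nobody has bounded its running time. Liu, Wang, Yin, Zhang, and Zhou \cite{LWYZZ26} have since obtained a perfect sampler under $4\mathrm ep(D+1)^2\le1$, where $p$ bounds the violation probabilities and $D$ is the dependency degree. Up to the constant, this is also where approximate sampling becomes hard \cite{BGGGS19,LWYZZ26}. So in the worst case, the stronger guarantee costs at most a constant factor in the condition.

We ask whether this remains true on random formulas, where approximate samplers go far beyond the local lemma regime (Table~\ref{tab:approx}).

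\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}
\hline
Method & Density & Time for fixed $k,\alpha$\\
\hline
\cite{HWY23} & $2^{k/3}/\poly(k)$ & almost linear\\
\cite{CLWYY25} & $2^k/\poly(k)$ & $n^{\poly(k,\alpha)}$\\
\cite{HLY26} & $2^k/k^{16}$ & $\widetilde O(n^{2+o_k(1)})$\\
\cite{GSZ26} & $2^k\ln(k)/k$ & $\widetilde O(n^2)$\\
\hline
\end{tabular}
\caption{Approximate samplers for random $k$-SAT with $n$ variables and large $k$.}\label{tab:approx}
\end{table}

There is a general way to make a rapidly mixing chain exact: with tiny probability, correct its output by brute force \cite{GLMP24}. The result, however, is exact only on inputs where the assumed mixing bound is true, and testing convergence is hard in the worst case \cite{BBM11}.

The closest earlier work that we know is by Kunisky \cite{Kun24}. Using quiet planting \cite{BKW20}, he gave evidence that no efficient algorithm samples from all Ising models beyond a spectral condition. The idea that a sampler would expose a hidden dominant state comes from there. Hsieh, Mohanty, and Xu \cite{HMX22} related certified bounds on the number of near-solutions of random instances to refutation. We are not aware of an earlier separation of perfect from approximate sampling for a random constraint satisfaction problem.

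\subsection{Our Results}\label{sec:results}

Throughout, Feige's hypothesis refers to randomized algorithms (Hypothesis~\ref{hyp:feige}), and a perfect sampler must be exact on every satisfiable input (Definition~\ref{def:sampler}). The width $k$ and density $\alpha$ are constants.

\begin{theorem}[Theorem~\ref{thm:ksat}, Informal]\label{thm:ksat-informal}
Assume Feige's hypothesis. If $k$ is large and $\alpha\ge7\cdot2^k/k$, then no perfect sampler finishes in polynomial time with constant probability on random $k$-SAT of density $\alpha$.
\end{theorem}

The approximate sampler in the preprint \cite[Corollary 1.2]{GSZ26} covers all $\alpha\le2^k\ln(k)/k$. Together, the two results show that the thresholds differ by a factor of at least $\ln(k)/7$.

We do not have a matching perfect sampler for random $k$-SAT. We do have one for a second model. Take a random $3$-CNF formula with $n$ variables and $\alpha n$ clauses. Delete the few clauses that repeat a variable or contain a variable of degree above $6\alpha$. Then add $k-3$ fresh variables to each clause. A uniform solution of this \emph{padded} formula, restricted to the original variables, follows the Gibbs distribution of the $3$-CNF formula at high temperature. Define
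\begin{equation}\label{eq:bstar}
I(t)=\frac{1+t}2\ln(1+t)+\frac{1-t}2\ln(1-t)
\qquad\text{and}\qquad
b^*=\min_{0<t\le1}\frac{I(t)}{t^3}\approx0.672.
\end{equation}
This constant is the critical inverse temperature of the $3$-spin Curie--Weiss model; see, e.g., \cite{MSB22}.

\begin{theorem}[Theorem~\ref{thm:padded}, Informal]\label{thm:padded-informal}
Fix $\eps>0$ and let $k$ be large. For random padded formulas of integer density $\alpha$ the following holds.
\begin{itemize}
\item If $\alpha\le(b^*-\eps)2^k$, then a perfect sampler has polynomial expected running time on all but an $o(1)$ fraction of formulas.
\item If $\alpha\ge(b^*+\eps)2^k$ and Feige's hypothesis holds, then no perfect sampler finishes in polynomial time with constant probability.
\item If $\alpha\le4^k/k^5$, then on all but an $o(1)$ fraction of formulas an efficient algorithm outputs every solution with the correct probability up to a factor $1\pm4^{-n}$.
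\end{itemize}
\end{theorem}

Here $p=2^{-k}$ and $D=\Theta(\alpha)$. The worst-case theory stops at $pD^2\asymp1$, perfect sampling stops at $pD\asymp1$, and approximate sampling continues almost to $p^2D\asymp1$. We add three comments on scope.
\begin{itemize}
\item \textbf{Stopping rules.} The lower bounds also apply to approximate samplers that are allowed to give up but must be accurate on every input when they answer (Remark~\ref{rmk:sound}). So in the gap there is no efficient convergence test that is sound on all formulas and passes on typical ones.
\item \textbf{Exactness on most inputs.} The lower bounds do not apply to algorithms that are exact only on typical formulas. For padded formulas such algorithms exist up to $4^k/k^5$, by the third item and the correction of \cite{GLMP24}.
\item \textbf{Search.} A padded formula is satisfied by setting the fresh variables to true. The difficulty therefore does not come from finding a solution.
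\end{itemize}

\subsection{Proof Overview}\label{sec:overview}

\paragraph*{Hiding a $3$-CNF Formula.}
We divide the variables of a $k$-CNF formula $\Phi$ into levels. In each clause, the three literals of lowest level are copied from a given $3$-CNF formula $\psi$, and the others are random. If $\psi$ is random, then $\Phi$ is exactly a random $k$-CNF formula.

Suppose instead that $\psi$ is satisfiable. Almost all copied literals lie in the lowest $O(n/k)$ variables, so one can satisfy $\Phi$ at an entropy cost of about $n/k$. Solutions that ignore $\psi$ pay about $\alpha2^{-k}n$. When $\alpha\ge7\cdot2^k/k$, the latter are exponentially rare. So if a perfect sampler returns a solution that ignores $\psi$, we may conclude that $\psi$ is unsatisfiable.

\paragraph*{The Matching Algorithm.}
For a padded formula the target distribution is proportional to $\mathrm e^{H(x)}$ for a cubic polynomial $H$. Glauber dynamics mixes if $\nabla^2H$ is small at \emph{all} $2^n$ points \cite{AJKPV24}. This is true for typical formulas, but we cannot afford to check it. Our algorithm checks it at random points and along the trajectory of the chain.

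We must show that these checks suffice below $b^*$, even on formulas with hidden states that the chain never visits. First, a mean-field bound shows that the points with large Hessian have exponentially small total weight. This is where $b^*$ appears. Second, we construct a surrogate polynomial whose Hessian is small everywhere and which agrees with $H$ on the remaining points, up to exponentially small error. The checked chain is dominated, up to a factor close to one, by the rapidly mixing chain of the surrogate. Hence it gives no point noticeably too much probability, and the missing probability can be supplied by a rare exhaustive computation.

\paragraph*{Organization.}
Section~\ref{sec:prelim} has definitions and cited tools. Section~\ref{sec:ksat} treats random $k$-SAT. Section~\ref{sec:padded} introduces padded formulas and proves the lower bound and the approximate sampling bound for them. Section~\ref{sec:algorithm} gives the perfect sampler.

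\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. The vector $\xi$ is always uniform on $\cube$. For $x\in\cube$, the point $x^v$ is $x$ with coordinate $v$ flipped. Inequalities between measures are pointwise. Asymptotic notation refers to $n\to\infty$ unless stated otherwise. We use the inequalities of Chernoff, Hoeffding, Bernstein, and McDiarmid in their usual forms.

\paragraph*{Formulas and Samplers.}
Let $Z(\Phi)$ be the number of solutions of $\Phi$, and $\mu_\Phi$ the uniform distribution on them. The random formula $\Phi(k,n,m)$ has $m$ clauses, each a list of $k$ independent uniform literals on $n$ variables. \emph{Random $k$-SAT of density $\alpha$} is $\Phi(k,n,\lfloor\alpha n\rfloor)$ conditioned on no clause repeating a variable, as in \cite{GSZ26}. The probability of this condition tends to $\exp(-\alpha\binom k2)>0$.

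\begin{definition}[Perfect Sampler]\label{def:sampler}
A \emph{perfect sampler} for a class of formulas is a randomized algorithm that, on every satisfiable $\Phi$ in the class, halts almost surely with output distribution $\mu_\Phi$. It is \emph{efficient} on a random model if there are $\delta>0$ and a polynomial $T$ such that, for all large $n$, it outputs a solution within $T(n)$ steps with probability at least $\delta$ over the formula and its own coins.
\end{definition}

This notion of efficiency is deliberately weak, since it is used for lower bounds.

\paragraph*{Refutation.}

\begin{hypothesis}[\cite{Fei02}, randomized version]\label{hyp:feige}
There are no integer $\Delta$ and randomized polynomial-time algorithm such that, for all large $N$, the algorithm
\begin{itemize}
\item answers $\Unsat$ with probability at most $1/4$ on each satisfiable $3$-CNF formula with $N$ variables and $\Delta N$ clauses, and
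\item answers $\Unsat$ with probability at least $3/4$ on $\Phi(3,N,\Delta N)$.
\end{itemize}
\end{hypothesis}

\begin{fact}\label{fct:amplify}
Let $m=\lfloor\Delta_0N\rfloor$ for a constant $\Delta_0$. Suppose a randomized polynomial-time test answers $\Unsat$ with probability $o(1)$, uniformly over satisfiable formulas with $N$ variables and $m$ clauses. Suppose it answers $\Unsat$ with probability at least a constant $\delta>0$ on $\Phi(3,N,m)$. Then Hypothesis~\ref{hyp:feige} is false.
\end{fact}
\begin{proof}
Run the test on $\lceil2/\delta\rceil$ disjoint groups of $m$ clauses, and answer $\Unsat$ if any run does.
\end{proof}

\paragraph*{Glauber Dynamics.}
For a multilinear polynomial $f$, let $\pi_f\propto\mathrm e^f$ on $\cube$. A step of Glauber dynamics picks a uniform coordinate $v$ and moves from $x$ to $x'\in\{x,x^v\}$ with probability proportional to $\mathrm e^{f(x')}$. Call its transition matrix $P_f$.

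\begin{theorem}[{\cite[Theorem 2]{AJKPV24}}]\label{thm:smooth}
There is an absolute constant $a_0\in(0,1]$ such that if $\|\nabla^2f(x)\|\le a_0$ for all $x\in\cube$, then $P_f$ has spectral gap $\Omega(1/n)$.
\end{theorem}

\begin{corollary}\label{cor:mix}
If also $|f|=O(n)$ on $\cube$, then $|P_f^{n^3}(x,y)/\pi_f(y)-1|\le4^{-n}$ for all $x,y$ and large $n$.
\end{corollary}
\begin{proof}
The chain is reversible with nonnegative eigenvalues. So the left side is at most $\mathrm e^{-\Omega(n^2)}/\min\pi_f$, and $\min\pi_f\ge\mathrm e^{-O(n)}$.
\end{proof}

\paragraph*{Analytic Tools.}

\begin{theorem}[\cite{Wel73}]\label{thm:wells}
Let $K\subseteq\R^n$ be closed, and let $f\colon K\to\R$, $g\colon K\to\R^n$, and $\Lambda>0$ satisfy
\[
f(y)\le f(x)+\tfrac12\langle g(x)+g(y),y-x\rangle+\tfrac\Lambda4\|x-y\|^2-\tfrac1{4\Lambda}\|g(x)-g(y)\|^2
\quad\text{for all }x,y\in K.
\]
Then some $F\colon\R^n\to\R$ with $\Lambda$-Lipschitz gradient has $F=f$ and $\nabla F=g$ on $K$.
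\end{theorem}

\begin{corollary}\label{cor:extend}
If $f$ is a polynomial and $\|\nabla^2f\|\le\lambda$ on a closed convex set $K$, where $\lambda>0$, then some $F\colon\R^n\to\R$ with $2\lambda$-Lipschitz gradient has $F=f$ and $\nabla F=\nabla f$ on $K$.
\end{corollary}
\begin{proof}
Put $g=\nabla f$ and $\phi(t)=f(x+t(y-x))$. Then
\[
f(y)-f(x)-\tfrac12\langle g(x)+g(y),y-x\rangle=\int_0^1(\tfrac12-t)\phi''(t)\,\mathrm dt\le\tfrac\lambda4\|x-y\|^2.
\]
Also $\|g(x)-g(y)\|\le\lambda\|x-y\|$. Since $\frac\lambda4\le\frac\lambda2-\frac\lambda8$, Theorem~\ref{thm:wells} applies with $\Lambda=2\lambda$.
\end{proof}

\begin{fact}\label{fct:convex}
If $W=(W_1,\ldots,W_n)$ is a martingale difference sequence with $|W_v|\le s$, then $\E\phi(W)\le s\E\phi(\xi)$ for every seminorm $\phi$.
\end{fact}
\begin{proof}
Given $W$, draw independent signs $\zeta_v$ with means $W_v/s$. For nonempty $S$, the martingale property gives $\E\prod_{v\in S}\zeta_v=s^{-|S|}\E\prod_{v\in S}W_v=0$. So $\zeta$ is uniform. Now apply Jensen's inequality to $W=\E[s\zeta\mid W]$.
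\end{proof}

\section{The \textsf{Refute} Algorithm for Random \texorpdfstring{$k$}{k}-SAT}\label{sec:ksat}

\begin{theorem}\label{thm:ksat}
There is $k_0$ such that the following holds for all $k\ge k_0$ and every constant $\alpha\ge7\cdot2^k/k$. If a perfect sampler for $k$-CNF formulas is efficient on random $k$-SAT of density $\alpha$, then Hypothesis~\ref{hyp:feige} is false.
\end{theorem}

Densities are taken to be rational, so that the number of clauses is computable. Throughout this section,
\[
n=k^2N,\qquad m=\lfloor\alpha n\rfloor,\qquad L=\alpha k2^{-k}\ge7.
\]
The $n$ variables are the pairs $(j,u)\in[k^2]\times[N]$, and $j$ is called the \emph{level}. To \emph{lift} a literal on $u\in[N]$ to level $j$ means to replace $u$ by $(j,u)$ and keep the sign.

\begin{algorithm}[ht]
\caption{The \textsf{Refute} algorithm}\label{alg:refute}
\DontPrintSemicolon
\KwIn{a $3$-CNF formula $\psi$ with variables $[N]$ and clauses $\psi_1,\ldots,\psi_m$}
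\For{$i=1$ \KwTo $m$}{
Give each of the $k$ positions of a new clause $\Phi_i$ an independent uniform level\;
Let the \emph{core} be the three positions of lowest level, with ties broken by position\;
Fill the core with the literals of $\psi_i$, and the other positions with independent uniform literals on $[N]$\;
Lift each literal to the level of its position\;
}
\lIf{a clause of $\Phi=\Phi_1\land\cdots\land\Phi_m$ repeats a variable}{give up}
Run the sampler on $\Phi$ for $T(n)$ steps\;
Answer $\Unsat$ if it outputs a blind solution, and otherwise give up\;
\end{algorithm}

Here an assignment is \emph{blind} if it falsifies all three core literals in at least $0.12m$ clauses.

\subsection{The Number of Solutions}

The next lemma counts solutions by counting free choices, as in the satisfiability coding lemma \cite{PPZ99}.

\begin{lemma}\label{lem:many}
Let $k$ be large and let $\psi$ be any satisfiable formula. With probability $1-\mathrm e^{-\Omega(n)}$ over the construction of $\Phi$,
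\[
Z(\Phi)\ge2^{\,n-(8+0.13L)n/k-1}.
\]
\end{lemma}
\begin{proof}
Fix a solution $a$ of $\psi$, and extend it to all levels by $a(j,u)=a(u)$. Then $a$ satisfies every core. The \emph{height} $h_i$ of clause $i$ is the largest level in its core. For $j=k^2$ down to $8k+1$, do the following.
\begin{itemize}
\item Call a clause of height $j$ \emph{urgent} if all its literals of level above $j$ are false under the values assigned so far.
\item For each urgent clause, \emph{reserve} the variable of its first core literal that is true under $a$. This variable has level at most $j$, so it has no value yet.
\item Give each reserved variable of level $j$ its value under $a$. Assign the other variables of level $j$ by fair coins.
\end{itemize}
Finally, assign the lowest $8k$ levels according to $a$.

The result is a solution. A clause of height at most $8k$ is satisfied by its core. Any other clause is satisfied either above its height or by a reserved variable. If $U$ clauses are urgent, the process tosses at least $n-8n/k-U$ coins.

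We now find the distribution of $U$. Condition on all levels, and reveal the non-core literals clause by clause in decreasing order of height. The values above level $j$ depend only on the coins and on the clauses of height above $j$. Suppose clause $i$ has height $j$ and has $g_i$ literals above level $j$. These are non-core literals with fresh uniform signs. So the clause is urgent with probability $2^{-g_i}$, whatever was revealed before. The levels of different clauses are independent, so $U$ is binomial with parameters $m$ and $q=\E[2^{-g_1}\one\{h_1>8k\}]$.

If $h_1=j$, then one position has level $j$, two others have level at most $j$, and the remaining $k-3$ have level at least $j$. A union bound over these positions gives
\begin{align*}
q&\le\sum_{j=8k+1}^{k^2}k\binom{k-1}2\frac1{k^2}\Big(\frac j{k^2}\Big)^2\Big(\frac1{k^2}+\frac{k^2-j}{2k^2}\Big)^{k-3}\\
&\le2^{3-k}\sum_{j>8k}\frac1k\cdot\frac{(j/k)^2}2\,\mathrm e^{-(1-3/k)(j-2)/k}.
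\end{align*}
As $k\to\infty$, the last sum tends to $\int_8^\infty\frac{x^2}2\mathrm e^{-x}\,\mathrm dx=41\mathrm e^{-8}<0.014$. Hence $q\le0.12\cdot2^{-k}$ for large $k$. By the Chernoff bound, $U\le u:=0.13Ln/k$ except with probability $\mathrm e^{-\Omega(n)}$.

By Markov's inequality, with probability $1-\mathrm e^{-\Omega(n)}$ the formula $\Phi$ is such that $U\le u$ with probability at least $1/2$ over the coins. Fix such a $\Phi$. Different coin sequences give different solutions, since the first coin on which they differ is written into the same variable. Each sequence with $U\le u$ has probability at most $2^{-(n-8n/k-u)}$. The bound follows.
\end{proof}

\begin{lemma}\label{lem:blind}
Let $k$ be large and let $\psi$ be any satisfiable formula. With probability $1-\mathrm e^{-\Omega(n)}$, the blind solutions have $\mu_\Phi$-measure at most $\mathrm e^{-0.4n/k}$.
\end{lemma}
\begin{proof}
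Condition on the levels. This fixes the cores and the set of blind assignments. If an assignment falsifies a core, it falsifies the whole clause with probability $2^{3-k}$, independently over clauses. So the expected number of blind solutions is at most
\[
2^n(1-2^{3-k})^{0.12m}\le2^n\mathrm e^{1-0.96Ln/k}.
\]
The actual number exceeds $\mathrm e^{0.1n/k}$ times this bound with probability at most $\mathrm e^{-0.1n/k}$. Otherwise, on the event of Lemma~\ref{lem:many}, the measure of the blind solutions is at most
\[
2\mathrm e\cdot\exp\Big(\big(0.1+8\ln2-(0.96-0.13\ln2)L\big)\frac nk\Big).
\]
For $L\ge7$ the coefficient of $n/k$ is below $-0.44$.
\end{proof}

\subsection{Putting Everything Together}

\begin{proof}[Proof of Theorem~\ref{thm:ksat}]
We check the two conditions of Fact~\ref{fct:amplify} for Algorithm~\ref{alg:refute}.

\textsc{Satisfiable inputs.} The formula $\Phi$ is satisfiable, so the sampler outputs a blind solution with probability equal to the $\mu_\Phi$-measure of the blind solutions. The time limit can only lower this. By Lemma~\ref{lem:blind}, the answer is $\Unsat$ with probability $\mathrm e^{-\Omega(n)}$, uniformly in $\psi$.

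\textsc{Random inputs.} Let $\psi\sim\Phi(3,N,m)$. Given the levels, all $km$ literals are independent and uniform before lifting. So $\Phi\sim\Phi(k,n,m)$. With probability bounded away from zero, no clause repeats a variable and the sampler outputs a solution in time.

Each fixed assignment falsifies a $\mathrm{Bin}(m,1/8)$ number of cores. By Hoeffding's inequality, some assignment fails to be blind with probability at most $2^n\mathrm e^{-m/20000}$. This is $o(1)$ when $k$ is large. So the answer is $\Unsat$ with probability bounded away from zero.
\end{proof}

\begin{remark}\label{rmk:sound}
The proof uses only the following property of the sampler. Uniformly over satisfiable $\Phi$ and sets $S$ of solutions, it outputs an element of $S$ with probability at most $\mathrm e^{o(n)}\mu_\Phi(S)+o(1)$. This holds for any algorithm that may give up but, conditioned on answering, is within total variation distance $o(1)$ of $\mu_\Phi$ on every satisfiable input. The same is true of the lower bound in Section~\ref{sec:padded-lower}.
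\end{remark}

\section{Padded Formulas}\label{sec:padded}

Let $\alpha$ be a positive integer. A $3$-CNF formula $\psi$ on $[n]$ is \emph{admissible} if each clause has three distinct variables and each variable has degree at most $6\alpha$. To \emph{trim} a formula, delete every clause that repeats a variable or contains a variable with more than $6\alpha$ occurrences. The $k$-CNF formula $\Pad(\psi)$ is obtained by adding $k-3$ new variables to each clause, as positive literals that occur nowhere else.

A \emph{random padded formula} is $\Pad(\psi)$, where $\psi$ is the trimming of $\Phi(3,n,\alpha n)$. In the next theorem, samplers receive $\psi$, and perfect samplers must be exact on $\Pad(\psi)$ for every admissible $\psi$.

\begin{theorem}\label{thm:padded}
For every $\eps\in(0,b^*)$ there is $k_0$ such that the following holds for all $k\ge k_0$ and all positive integers $\alpha$.
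\begin{itemize}
\item[(1)] If $\alpha\le(b^*-\eps)2^k$, there is a perfect sampler whose expected running time is $\poly(n)$ with probability $1-o(1)$ over the random padded formula.
\item[(2)] If $\alpha\ge(b^*+\eps)2^k$ and a perfect sampler is efficient on random padded formulas, then Hypothesis~\ref{hyp:feige} is false.
\item[(3)] If $\alpha\le4^k/k^5$, there is an algorithm with expected running time $\poly(n)$ that, with probability $1-o(1)$ over the random padded formula $\Phi$, outputs each solution with probability $(1\pm4^{-n})/Z(\Phi)$.
\end{itemize}
\end{theorem}

\subsection{The Hamiltonian}

Identify true with $+1$. For $x\in\cube$, let $y_{i1},y_{i2},y_{i3}$ be the values of the literals of clause $i$ of $\psi$. Each has the form $\pm x_v$. Define
\[
\kappa=-\tfrac18\ln(1-2^{3-k}),\qquad b=\kappa\alpha,\qquad
H(x)=\kappa\sum_i\big(1-(1-y_{i1})(1-y_{i2})(1-y_{i3})\big).
\]
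Note that $2^{-k}\le\kappa=(1+o_k(1))2^{-k}$.

The new variables of a clause have $2^{k-3}$ allowed values if $x$ satisfies the clause, and $2^{k-3}-1$ otherwise. So the marginal of a uniform solution on $[n]$ is
\[
\mu(x)\propto\mathrm e^{H(x)}.
\]
Given $x$, the new variables can be sampled exactly and independently for each clause. It therefore suffices to sample from $\mu$.

The polynomial $H$ is multilinear with no constant term. Write $H=H_1+H_2+H_3$ for its homogeneous parts, and put $A(x)=\nabla^2H_3(x)$. The map $A$ is linear, and
\begin{equation}\label{eq:euler}
\langle\nabla H_3(z),x\rangle=\tfrac12z^\top A(x)z,\qquad H_3(x)=\tfrac16x^\top A(x)x.
\end{equation}
For $u\ne v$, let $B_{uv}$ be the number of clauses containing both $u$ and $v$, and let $B_{vv}=0$. Then $|A(x)_{uv}|\le\kappa\|x\|_\infty B_{uv}$. For a large absolute constant $C_0$, set
\[
\rho=\kappa\big\lceil C_0\sqrt\alpha\ln^2(2\alpha)\big\rceil
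\qquad\text{and}\qquad
G=\{x\in\cube:\|A(x)\|\le\rho\}.
\]

\begin{definition}[Balanced and Flat Formulas]
An admissible $\psi$ is \emph{balanced} if
\[
\kappa\big\|B-\tfrac{6\alpha}n\one\one^\top\big\|\le\rho,\qquad\|\nabla H_1\|_1\le\rho n,\qquad\|\nabla^2H_2\|\le\rho.
\]
It is \emph{flat} if it is balanced and $G=\cube$.
\end{definition}

After division by $\kappa$, these conditions involve only rational vectors and matrices. So balance and membership in $G$ can be decided exactly in polynomial time. The following random matrix estimate is proved in Appendix~\ref{app:flat}.

\begin{proposition}\label{prop:flat}
The trimming of $\Phi(3,n,\alpha n)$ is flat with probability $1-o(1)$.
\end{proposition}

\begin{fact}\label{fct:balanced}
If $\psi$ is balanced, then
\begin{itemize}
\item[(1)] $|H-H_3|\le\frac32\rho n$ on $[-1,1]^n$;
\item[(2)] $\kappa\sum_v|\deg(v)-3\alpha|\le\rho n/2$.
\end{itemize}
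If $\psi$ is flat, then $|H|\le2\rho n$ and $\|\nabla^2H\|\le2\rho$ on $\cube$.
\end{fact}
\begin{proof}
Item (1) follows from the last two conditions of balance. For Item (2), the vector $(B-\frac{6\alpha}n\one\one^\top)\one$ has entries $2\deg(v)-6\alpha$ and Euclidean norm at most $\rho\sqrt n/\kappa$. The last statement follows from Item (1), \eqref{eq:euler}, and $\nabla^2H(x)=\nabla^2H_2+A(x)$.
\end{proof}

\begin{proof}[Proof of Item (3) of Theorem~\ref{thm:padded}]
When $\alpha\le4^k/k^5$ we have $\rho=O(k^{-1/2})$, so $2\rho\le a_0$ for large $k$. Run $n^3$ steps of Glauber dynamics for $H$. Proposition~\ref{prop:flat}, Fact~\ref{fct:balanced}, and Corollary~\ref{cor:mix} give the claim.
\end{proof}

This use of Theorem~\ref{thm:smooth} for sparse random instances is suggested in \cite[Remark 5]{AJKPV24}.

\subsection{The Lower Bound}\label{sec:padded-lower}

We use Feige's observation \cite{Fei02} that a solution of a balanced formula makes the cubic part $H_3$ almost as large as possible.

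\begin{proof}[Proof of Item (2) of Theorem~\ref{thm:padded}]
Given a $3$-CNF formula with $n$ variables and $\alpha n$ clauses, let $\psi$ be its trimming. Give up unless $\psi$ is balanced. Run the sampler on $\Pad(\psi)$ for $T(n)$ steps. Answer $\Unsat$ if it outputs a solution whose restriction $x$ to $[n]$ has $H(x)\le2\rho n$.

On a random input, $\psi$ is flat with probability $1-o(1)$, and then every $x$ passes the last test. So the answer is $\Unsat$ with probability at least $\delta-o(1)$.

Now suppose $\psi$ is balanced and has a solution $a$. By Fact~\ref{fct:balanced},
\[
H(a)=\frac\kappa3\sum_v\deg(v)\ge bn-\frac{\rho n}6,
\qquad\text{so}\qquad H_3(a)\ge bn-2\rho n.
\]
Let $t$ attain the minimum in \eqref{eq:bstar}. Then $H(ta)\ge t^3bn-4\rho n$. The product distribution with mean $ta$ has relative entropy $nI(t)=nb^*t^3$ with respect to the uniform distribution, and the mean of $H$ under it is $H(ta)$. By the Gibbs variational principle,
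\[
\ln\E\mathrm e^{H(\xi)}\ge\big(t^3(b-b^*)-4\rho\big)n.
\]
Therefore
\[
\mu\{H\le2\rho n\}\le\exp\big(-(t^3(b-b^*)-6\rho)n\big).
\]
We have $b\ge b^*+\eps$, so $b-b^*\ge b\eps/(b^*+\eps)$. Also $\rho/b\to0$ as $k\to\infty$, uniformly over $\alpha\ge b^*2^k$. So for large $k$ the answer is $\Unsat$ with probability $\mathrm e^{-\Omega(n)}$. Fact~\ref{fct:amplify} completes the proof.
\end{proof}

\section{The \textsf{PaddedSampling} Algorithm}\label{sec:algorithm}

We now prove Item (1) of Theorem~\ref{thm:padded}. Fix the constants
\[
\tau=\frac{a_0}{1440},\qquad c_1=\frac{\tau^6}{10^5},\qquad c=\frac{\eps c_1}5,\qquad M=\Big\lceil\frac1c\Big\rceil,
\]
which do not depend on $k$. Since $\alpha\le(b^*-\eps)2^k$, we have $\rho=O(k^22^{-k/2})$. We take $k$ so large that
\begin{equation}\label{eq:params}
b\le b^*-\eps/2<1,\qquad\rho\le\eps c_1/16,\qquad(M+1)\rho\le a_0.
\end{equation}
Partition $[n]$ into $M$ groups of size at most $\lceil n/M\rceil$, and put $\eta=2^{-\lceil n/M\rceil}$. For large $n$ we have $\eta\ge\mathrm e^{-cn}$ and $\eta\ge2^{-n}$. Inputs with $n$ below a suitable constant are handled by exhaustive enumeration.

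\begin{algorithm}[ht]
\caption{The \textsf{PaddedSampling} algorithm}\label{alg:sample}
\DontPrintSemicolon
\KwIn{an admissible formula $\psi$}
\KwOut{a sample from $\mu$}
If $\psi$ is not balanced, go to Line 6\;
Draw $n^2$ independent uniform points of $\cube$. If one is outside $G$, go to Line 6\;
Run \textsf{GuardedGlauber} to obtain $x$. If it aborts, go to Line 6\;
With probability $1-\eta$, return $x$\;
Run \textsf{SlowTest}. If it passes, return $x$ with probability $1-2^{-n}$\;
Compute the probability $\nu^*(y)$ that Lines 1--5 return $y$, for every $y$. Return a sample from the distribution proportional to $\mu-\nu^*$\;
\end{algorithm}

The two subroutines are as follows.
\begin{itemize}
\item \textsf{GuardedGlauber} runs $n^3$ steps of Glauber dynamics for $H$, starting from $\one$. Before updating coordinate $v$ at a state $x$, it aborts unless both $x$ and $x^v$ lie in $G$.
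\item \textsf{SlowTest} checks that $\|A(z)\|\le\rho$ for every vector $z$ that is $\pm1$ on one group and zero elsewhere. It takes time $\poly(n)/\eta$.
\end{itemize}
The correction in Line 6 follows \cite{GLMP24}. The main task is to show that $\nu^*\le\mu$ on every input.

\subsection{The Distribution after \textsf{GuardedGlauber}}

Let $\nu(y)$ be the probability that \textsf{GuardedGlauber} ends at $y$ without aborting.

\begin{proposition}\label{prop:guard}
If $\psi$ is balanced, $\Pr[\xi\in G]\ge1/2$, and $n$ is large, then $\nu\le(1+\mathrm e^{-cn})\mu$.
\end{proposition}

We keep these assumptions for the whole subsection. All estimates are uniform in $\psi$.

\subsubsection{Concentration Bounds for the Hessian}

We need exponential concentration, so we replace the operator norm by the seminorm
\[
\cut(x)=\frac1n\max_{y,z\in[-1,1]^n}y^\top A(x)z\le\|A(x)\|.
\]
For a standard basis vector $e_v$ we have $\cut(e_v)\le2\kappa\deg(v)/n\le12/n$. So McDiarmid's inequality applies to $\cut(\xi)$ with differences $24/n$. Since $\cut(\xi)\le\rho$ with probability at least $1/2$, it follows for large $n$ that
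\begin{equation}\label{eq:width}
\E\cut(\xi)\le2\rho.
\end{equation}
Define
\[
G^+=\{x\in\cube:\cut(x)\le\tau^3/2\}
\qquad\text{and}\qquad
K=\{x\in[-3,3]^n:\cut(x)\le\tau^3\}.
\]
By \eqref{eq:params} we have $8\rho\le\tau^3/4$. Hence $G\subseteq G^+$, and McDiarmid's inequality gives
\begin{equation}\label{eq:uniform-tail}
\Pr[\xi\notin G^+]\le\mathrm e^{-c_1n}.
\end{equation}

Balance lets us pass back to the operator norm. We split vectors into light and heavy parts, in the manner of \cite{FKS89}.

\begin{lemma}\label{lem:cut-to-op}
We have $\|\nabla^2H(x)\|\le40\tau$ for all $x\in K$.
\end{lemma}
\begin{proof}
Let $y,z$ be unit vectors. Write $y=y'+y''$, where $y'$ keeps the coordinates of absolute value at most $1/(\tau\sqrt n)$. Then $\|y''\|_1\le\tau\sqrt n$. Split $z$ in the same way. By the definition of $\cut$,
\[
y'^\top A(x)z'\le\cut(x)/\tau^2\le\tau.
\]
Writing $|\cdot|$ for entrywise absolute values, balance gives
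\[
|y''^\top A(x)z|\le3\kappa\,|y''|^\top B\,|z|\le3\Big(\frac{6b}n\|y''\|_1\|z\|_1+\rho\Big)\le18\tau+3\rho.
\]
The same bound holds for $y'^\top A(x)z''$. Adding $\|\nabla^2H_2\|\le\rho$, we get $\|\nabla^2H(x)\|\le37\tau+7\rho\le40\tau$.
\end{proof}

\subsubsection{The Weight of Hidden States}

The next lemma is the only place where we need $b<b^*$. Its proof uses the approach to mean-field bounds through gradient width, due to Eldan \cite{Eld18} and Augeri \cite{Aug21}.

\begin{lemma}\label{lem:hidden}
We have $\mu(G^+)\ge1-\mathrm e^{-\eps c_1n/4}$.
\end{lemma}
\begin{proof}
Let $\theta=b^*/(b^*-\eps/2)$. Then $\theta b\le b^*$ and $1-1/\theta\ge\eps/2$. Draw $X$ from the distribution proportional to $\mathrm e^{\theta H_3}$, and set $\bar X_v=\E[X_v\mid X_1,\ldots,X_{v-1}]$. The chain rule for relative entropy gives
\begin{equation}\label{eq:chain}
\ln\E\mathrm e^{\theta H_3(\xi)}=\theta\E H_3(X)-\sum_v\E I(|\bar X_v|).
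\end{equation}

By the mean value theorem and \eqref{eq:euler}, we have $H_3(X)-H_3(\bar X)\le\frac n2\cut(X-\bar X)$. The vector $X-\bar X$ is a martingale difference sequence bounded by $2$. So Fact~\ref{fct:convex} and \eqref{eq:width} give
\[
\E H_3(X)\le\E H_3(\bar X)+2\rho n.
\]
By the AM--GM inequality and Item (2) of Fact~\ref{fct:balanced},
\[
H_3(\bar X)\le\frac\kappa3\sum_v\deg(v)|\bar X_v|^3\le b\sum_v|\bar X_v|^3+\frac{\rho n}6.
\]
Now $\theta bt^3\le I(t)$ for all $t\in[0,1]$, by the definition of $b^*$. Substituting into \eqref{eq:chain} and using Item (1) of Fact~\ref{fct:balanced}, we obtain
\[
\ln\E\mathrm e^{\theta H(\xi)}\le\theta\big(2+\tfrac16+\tfrac32\big)\rho n\le4\theta\rho n.
\]

Since $\E H(\xi)=0$, we have $\E\mathrm e^{H(\xi)}\ge1$. H\"older's inequality and \eqref{eq:uniform-tail} then give
\[
1-\mu(G^+)\le\E\big[\mathrm e^{H(\xi)}\one\{\xi\notin G^+\}\big]\le\mathrm e^{4\rho n}\,\mathrm e^{-\eps c_1n/2}.
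\]
The claim follows from $4\rho\le\eps c_1/4$.
\end{proof}

\subsubsection{The Surrogate Hamiltonian}

\begin{lemma}\label{lem:surrogate}
There is a multilinear polynomial $\widetilde H$ such that
\begin{itemize}
\item[(1)] $\|\nabla^2\widetilde H\|\le a_0$ and $|\widetilde H|=O(n)$ on all of $\cube$;
\item[(2)] $|\widetilde H-H|\le\gamma$ on $G^+$, where $\gamma=O(n\mathrm e^{-c_1n})$.
\end{itemize}
\end{lemma}
\begin{proof}
The set $K$ is closed and convex. By Lemma~\ref{lem:cut-to-op} and Corollary~\ref{cor:extend}, there is $F\colon\R^n\to\R$ with $80\tau$-Lipschitz gradient that agrees with $H$ to first order on $K$. As $0\in K$, we have $F(0)=0$ and $\|\nabla F(0)\|_1\le\rho n$. Hence $|F|=O(n)$ on $[-3,3]^n$. Also $|H|=O(n)$ there, since $\psi$ has at most $2\alpha n$ clauses and $b<1$.

The function $F$ need not be multilinear, and interpolating its values on $\cube$ could destroy the Hessian bound. We average it instead:
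\[
\widetilde H(x)=\int_{[-3,3]^n}F(y)\prod_v\frac{3+x_vy_v}{18}\,\mathrm dy.
\]
This is multilinear in $x$. For $x\in\cube$, each factor is a probability density on $[-3,3]$ with mean $x_v$. Let $Y$ have the product density, so that $\widetilde H(x)=\E F(Y)$. In particular $|\widetilde H(x)|=O(n)$.

For Item (1), fix $x\in\cube$ and $u\ne v$. Differentiating in $x_v$ replaces the factor for $v$ by
\[
\frac{y_v}{18}=-\frac{\mathrm d}{\mathrm dy_v}\,\frac{9-y_v^2}{36},
\qquad\text{where}\qquad
\frac{9-y_v^2}{36}=\frac{3-x_vy_v}2\cdot\frac{3+x_vy_v}{18}.
\]
Since $\nabla F$ is Lipschitz, we may integrate by parts in $y_u$ and $y_v$. The boundary terms vanish, and we get
\[
\partial_u\partial_v\widetilde H(x)=\E\big[w_uw_v\,\partial_u\partial_vF(Y)\big],
\qquad w_v=\frac{3-x_vY_v}2\in[0,3].
\]
So $\nabla^2\widetilde H(x)$ is the off-diagonal part of $\E[\mathrm{diag}(w)\nabla^2F(Y)\mathrm{diag}(w)]$. The latter matrix has norm at most $9\cdot80\tau$. Removing the diagonal at most doubles the norm, which gives $1440\tau=a_0$.

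For Item (2), let $x\in G^+$. By multilinearity, $\E H(Y)=H(x)$. Since $F=H$ on $K$,
\[
|\widetilde H(x)-H(x)|\le O(n)\Pr[Y\notin K]\le O(n)\Pr[\cut(Y-x)>\tau^3/2].
\]
The coordinates of $Y-x$ are independent, centered, and bounded by $4$. By Fact~\ref{fct:convex} and \eqref{eq:width}, we have $\E\cut(Y-x)\le8\rho\le\tau^3/4$. McDiarmid's inequality with differences $72/n$ bounds the last probability by $\exp(-2(\tau^3/4)^2n/72^2)\le\mathrm e^{-c_1n}$.
\end{proof}

The surrogate is used only in the analysis. The algorithm never computes it.

\begin{proof}[Proof of Proposition~\ref{prop:guard}]
Let $\widetilde\mu\propto\mathrm e^{\widetilde H}$. A step of \textsf{GuardedGlauber} that does not abort chooses between two points of $G\subseteq G^+$. By Item (2) of Lemma~\ref{lem:surrogate}, its probability is at most $\mathrm e^{2\gamma}$ times that of the same step for $\widetilde H$. Summing over trajectories and applying Corollary~\ref{cor:mix},
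\[
\nu(y)\le\mathrm e^{2\gamma n^3}P_{\widetilde H}^{n^3}(\one,y)\le\mathrm e^{2\gamma n^3}(1+4^{-n})\,\widetilde\mu(y).
\]
We have $\nu(y)=0$ unless $y\in G$. For $y\in G$,
\[
\widetilde\mu(y)\le\frac{\mathrm e^{\widetilde H(y)}}{\sum_{x\in G^+}\mathrm e^{\widetilde H(x)}}\le\mathrm e^{2\gamma}\,\frac{\mu(y)}{\mu(G^+)}.
\]
By Lemma~\ref{lem:hidden}, $\nu(y)/\mu(y)\le1+O(\mathrm e^{-\eps c_1n/4})$. This is at most $1+\mathrm e^{-cn}$ for large $n$.
\end{proof}

\subsection{Putting Everything Together}

\begin{proof}[Proof of Item (1) of Theorem~\ref{thm:padded}]
\textsc{Correctness.} We show that $\nu^*\le\mu$ for every admissible $\psi$. If $\psi$ is not balanced, then $\nu^*=0$. Otherwise there are three cases.
\begin{itemize}
\item \textsf{SlowTest} passes. Every $x\in\cube$ is a sum of $M$ tested vectors, so $\|\nabla^2H(x)\|\le(M+1)\rho\le a_0$. Aborting only removes probability, so Corollary~\ref{cor:mix} gives $\nu\le(1+4^{-n})\mu$. Hence $\nu^*\le(1-\eta2^{-n})(1+4^{-n})\mu\le\mu$.
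\item \textsf{SlowTest} fails and $\Pr[\xi\in G]\ge1/2$. By Proposition~\ref{prop:guard}, $\nu^*\le(1-\eta)(1+\mathrm e^{-cn})\mu\le\mu$.
\item \textsf{SlowTest} fails and $\Pr[\xi\in G]<1/2$. Line 2 is passed with probability at most $2^{-n^2}$, while $\min\mu\ge\mathrm e^{-O(n)}$. So again $\nu^*\le\mu$.
\end{itemize}
Line 6 is reached with probability $1-\sum_y\nu^*(y)$, which is the total mass of $\mu-\nu^*$. So the output distribution is $\nu^*+(\mu-\nu^*)=\mu$.

\textsc{Efficiency.} All probabilities used are rational, so they can be sampled exactly from fair bits. The transition probabilities of the chain have a common denominator of size $O(n)$, because $k$ and $\alpha$ are constants. Thus $\nu^*$ and $\mu$ have a common denominator of $\poly(n)$ bits. Line 6 lists $G$, runs \textsf{SlowTest}, and performs $n^3$ sparse matrix-vector products. It takes expected time $2^n\poly(n)$.

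Suppose $\psi$ is flat, which has probability $1-o(1)$ by Proposition~\ref{prop:flat}. Then Lines 1--3 never fail. By convexity $\|A(z)\|\le\rho$ on all of $[-1,1]^n$, so \textsf{SlowTest} passes. The expected running time is at most
\[
\poly(n)+\eta\cdot\frac{\poly(n)}\eta+\eta2^{-n}\cdot2^n\poly(n)=\poly(n).\qedhere
\]
\end{proof}

\appendix

\section{Proof of Proposition~\ref{prop:flat}}\label{app:flat}

In this appendix, $C$ is a large absolute constant and the constants in $O(\cdot)$ are absolute.

\begin{lemma}[{\cite[Lemma 3.3]{BL06}}]\label{lem:BL}
Let $Q$ be a symmetric matrix with zero diagonal whose rows have $\ell_1$ norm at most $d$. Suppose $0<\lambda\le d$ and $|\one_S^\top Q\one_{S'}|\le\lambda\sqrt{|S||S'|}$ for all disjoint $S,S'$. Then $\|Q\|=O(\lambda(1+\ln(d/\lambda)))$.
\end{lemma}

\paragraph*{Trimming.}
Let $d_v\sim\mathrm{Bin}(3\alpha n,1/n)$ count the occurrences of $v$ before trimming. Since $d_v\one\{d_v>6\alpha\}\le2(d_v-3\alpha)^2/(3\alpha)$, the sum $\sum_vd_v\one\{d_v>6\alpha\}$ has mean at most $2n$. Changing one literal changes it by $O(\alpha)$. By McDiarmid's inequality it is at most $3n$ with probability $1-o(1)$. The expected number of clauses with a repeated variable is at most $3\alpha$. So with probability $1-o(1)$, at most $4n$ clauses are deleted.

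\paragraph*{The Linear Part.}
The quantity $\|\nabla H_1\|_1/\kappa$ is the maximum over $x\in\cube$ of the sum of all literal values. Before trimming, this maximum exceeds $3\sqrt\alpha\,n$ with probability at most $2^n\mathrm e^{-3n/2}$, by Hoeffding's inequality. Trimming changes it by at most $12n$.

\paragraph*{The Matrices.}
Let $Q$ be one of the $2^n+2$ matrices
\[
B-\tfrac{6\alpha}n\one\one^\top,\qquad\nabla^2H_2/\kappa,\qquad A(x)/\kappa\quad(x\in\cube).
\]
Its rows have $\ell_1$ norm at most $18\alpha$, and its diagonal entries are at most $6\alpha/n$ in absolute value. For disjoint nonempty $S,S'$, write $s=|S|\le t=|S'|$. We show that with probability $1-o(1)$, for all $Q,S,S'$,
\begin{equation}\label{eq:disc}
|\one_S^\top Q\one_{S'}|=O\big(\sqrt{\alpha st}\,\ln(2\alpha)\big).
\end{equation}
Then $\|Q\|=O(\sqrt\alpha\ln^2(2\alpha))$, by Lemma~\ref{lem:BL}, or by the row bound if the resulting $\lambda$ exceeds $18\alpha$. This proves the proposition.

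Let $e(S,S')$ count the clauses that meet both sets before trimming. It is binomial with mean at most $\bar e=6\alpha st/n$. The quantity $\one_S^\top Q\one_{S'}$ is a sum of one term per retained clause, minus $\bar e$ in the case of the first matrix. Each term is a sum over the ordered pairs of positions whose variables lie in $S\times S'$. It has absolute value at most $2$, and it vanishes unless the clause meets both sets. Define these terms by the same rule for all $\alpha n$ clauses. They are then independent, and their total mean is $\bar e$ for the first matrix and zero for the others.

\emph{Case 1: $t\ge\alpha s$.} The row bound gives $|\one_S^\top Q\one_{S'}|\le18\alpha s\le18\sqrt{\alpha st}$.

\emph{Case 2: $st\ge n^2/\alpha$.} Here $\sqrt{\alpha st}\ge n$. The sum over all clauses has variance at most $4\bar e$. By Bernstein's inequality, it deviates from its mean by more than $C\sqrt{\alpha st}$ with probability at most $2\mathrm e^{-2n}$. There are at most $3^n(2^n+2)$ triples $(S,S',Q)$, so a union bound applies. Trimming changes the sum by at most $8n\le8\sqrt{\alpha st}$.

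\emph{Case 3: $t<\alpha s$ and $st<n^2/\alpha$.} Here $t\le\sqrt{\alpha st}$ and $\bar e\le6\sqrt{\alpha st}$. Since $|\one_S^\top Q\one_{S'}|\le2e(S,S')+\bar e$, it suffices to show that $e(S,S')\le r:=8\bar e+Ct\ln(2\alpha)$. The Chernoff bound gives $\Pr[e(S,S')\ge r]\le(\mathrm e\bar e/r)^r$.
\begin{itemize}
\item If $t\ge n/(2\alpha)^2$, this is at most $\mathrm e^{-r}\le(2\alpha)^{-Ct}\le(\mathrm en/t)^{-3t}$.
\item If $t<n/(2\alpha)^2$, then $\mathrm e\bar e/r\le6\mathrm e\alpha t/(Cn\ln2)\le\sqrt{t/(\mathrm en)}$ and $r\ge6t$. This gives the same bound.
\end{itemize}
At most $(\mathrm en/t)^{2t}$ pairs have a given $t$, and $\sum_{t=1}^n(\mathrm en/t)^{-t}=o(1)$. This proves \eqref{eq:disc}.\qed

\end{document}
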